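# Partially Observable Stochastic Games with Public Observations Are One-Sided

Claude

*Autonomous unpublished manuscript*

## Abstract

In a zero-sum partially observable stochastic game with public observations (PO-POSG), both players have a private state. The class was introduced to go beyond one-sided POSGs, in which one player sees everything. We ask whether the second side adds anything, and show that in the discounted setting it can always be removed. Our results are: (1) a polynomial-time transformation of a PO-POSG with $n_1$ and $n_2$ private states into a one-sided POSG with $n_1+n_2-1$ states and a start state, which preserves the discount factor, the exact value, and the guarantees of strategies; (2) a proof that $n_1+n_2-1$ is optimal when the value function must be recoverable by linear programming; and (3) a game on which the existing PO-POSG algorithm, in the form that was implemented, never terminates. After the transformation, no secret has to be kept for more than one stage.

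## Introduction

A patroller may not know where an intruder is hiding, while the intruder has only occasional sightings of the patroller. Partially observable stochastic games (POSGs) model such conflicts, but solving them involves beliefs about beliefs. Infinite-horizon algorithms therefore target subclasses.

In *one-sided* POSGs, one player is perfectly informed. The value is a convex function of a single belief, and methods for POMDPs can be adapted (Horák, Bošanský, and Pěchouček 2017). In *PO-POSGs* (Horák and Bošanský 2019), each player has a private state and all observations are public. The value is then a convex-concave function of two beliefs. This called for a new representation, the $\alpha\beta$-vectors, and a new algorithm.

In this paper, we ask whether the second class is really richer than the first. Simply revealing one player's state changes the value. Duality makes the value function convex, but replaces the hidden state by a continuous vector of promised payoffs, so the result is no longer a finite game.

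We show that a finite game can carry this vector exactly, as the *mean* of a hidden state. Our contributions are as follows. (1) Every PO-POSG has the same value as an explicit one-sided POSG with $n_1+n_2$ states, one of which is used only at the start. Strategies transfer back without loss. The value is unchanged even if everything is made public, except that one player's action is disclosed a stage late. (2) The number of states is optimal in a precise sense. The proof uses a finite game whose value function is exactly $\|b_1\|^2-\|b_2\|^2$. (3) The one-sided algorithm therefore solves all PO-POSGs. In contrast, the dedicated algorithm can run forever when its Lipschitz envelope is omitted, as it is in the published implementation.

## Related Work

The closest work is the dual game of De Meyer (1996), whose value is a Legendre transform of the original value. It has been extended to stochastic games (Rosenberg 1998) and to incomplete information on both sides (De Meyer and Marino 2005; Gensbittel and Oliu-Barton 2020). In the two-sided versions, a player tracks the opponent's belief together with a payoff vector. Safe re-solving in poker uses the same pair (Burch, Johanson, and Bowling 2014; Moravčík et al. 2017). We take this choice of variables, and the transform in Theorem 1(b), from that literature.

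Other reformulations use public beliefs or occupancy states (Kartik and Nayyar 2019; Delage et al. 2022; Sokota et al. 2023; Escudie et al. 2025). Like the dual recursion, they have continuous state spaces. To our knowledge, no exact reduction of PO-POSGs to finite one-sided games was known, of any size. Ours also covers the discounted versions of two classical special cases: repeated games with independent types on both sides (Aumann and Maschler 1995) and two-sided Markov chain games (Gensbittel and Renault 2015).

Several ingredients are standard. Our side payments are Lagrange multipliers for sequence-form constraints (von Stengel 1996), and they telescope as in reward shaping (Ng, Harada, and Russell 1999). Turakainen (1969) encodes signed vectors as distributions over states. Our quadratic example adapts the classical sawtooth expansion of the parabola (see Yarotsky 2017). Games with delayed monitoring go back to Dubins (1957) and Scarf and Shapley (1957). Zhang and Sun (2019) discuss the need for Lipschitz regularization in stochastic programming.

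## POSGs with Public Observations

**Definition 1** (Horák and Bošanský 2019). A *PO-POSG* has, for each player $i\in\{1,2\}$, finite sets $S_i,A_i,O_i$ of states, actions and observations, an observation kernel $Z_i$, a transition kernel $T_i$, and an initial belief $b_i\in\Delta(S_{-i})$. It also has a reward function $R$ and a discount factor $\gamma\in(0,1)$.

The initial states $s_1\sim b_2$ and $s_2\sim b_1$ are independent. We call $x_i=(s_i,a_i)\in X_i=S_i\times A_i$ a *move*. After simultaneous moves, player 2 pays $R(x_1,x_2)$ to player 1. A pair $o=(o_1,o_2)\in O=O_1\times O_2$ is then announced with probability
$$z_1^o(x_1)\,z_2^o(x_2),\qquad\text{where } z_i^o(x_i)=Z_{-i}(o_{-i}\mid x_i).$$
The next states are drawn independently from distributions $T_i^o(x_i)\in\Delta(S_i)$. Each player sees the observations and their own states and actions. Rewards are unobserved throughout the paper.

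Write $n_i=|S_i|$. Except in the examples, we normalize $R$ to $[0,1]$, so that discounted payoffs lie in $[0,C]$ with $C=1/(1-\gamma)$. Functions of moves extend linearly to distributions.

We use two facts from Horák and Bošanský (2019). The value $V^*[b_1,b_2]$ exists, and it is the fixed point of the contraction
$$HV[b_1,b_2]=\max_{\pi_1}\min_{\pi_2}\ \mathbb E\big[R+\gamma V[b_1',b_2']\big].$$
Here the $\pi_i$ are one-stage strategies and the $b_i'$ are the resulting posteriors.

**Definition 2** (Horák et al. 2023). A *one-sided POSG* has a finite state set, finite action and observation sets, a reward function, and a kernel $T(o,s'\mid s,a_1,a_2)$. Player 1 sees only his own actions and the observations. Player 2 sees the current state and the entire past.

### Plans

Let $h\in O^*$ denote a public history. A *plan* of player $i$ is a family of distributions $\pi^h\in\Delta(X_i)$ whose state marginals $\beta^h\in\Delta(S_i)$ satisfy
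$$\sum_x\pi^h(x)\,z_i^o(x)\,T_i^o(x)=z_i^o(\pi^h)\,\beta^{ho}\qquad\text{for all }h,o.\tag{1}$$

**Lemma 1.** *Every strategy of player $i$ has a plan with $\beta^\emptyset=b_{-i}$ and the following property. Whatever the opponent's strategy, the law of player $i$'s move, given any history of the opponent with public part $h$, is $\pi^h$.*

*Proof.* The probability of a joint history is a product of two factors, one per player. The factor of player $i$ contains only the initial distribution, the strategy, $z_i$ and $T_i$ of that player. Let $f^h(x)$ be the sum of this factor over the player's histories with public part $h$ and current move $x$. Then
$$\sum_a f^{ho}(s,a)=\sum_x f^h(x)\,z_i^o(x)\,T_i^o(x)(s).$$
Normalizing $f^h$ gives the conditional law $\pi^h$ and Equation (1). Histories with $f^h=0$ never occur, and there we extend the plan in any way consistent with (1). □

Against a plan $\pi$ of the opponent, player $i$ thus faces a Markov decision process on pairs $(h,s_i)$. For a family of vectors $\alpha^h\in[0,C]^{S_i}$, define
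$$Q^h(x)=R(x,\pi^h)+\gamma\sum_o z_i^o(x)\,z_{-i}^o(\pi^h)\;\alpha^{ho}\!\cdot T_i^o(x),\tag{2}$$
where $R(x,\pi^h)$ is the expected reward of move $x$ against $\pi^h$.

The *best-response values* satisfy $\alpha^h(s)=\max_aQ^h(s,a)$ if $i=1$, and $\alpha^h(s)=\min_aQ^h(s,a)$ if $i=2$. The values of a fixed strategy of the form $\sigma(a\mid h,s)$ satisfy
$$\alpha^h(s)=\sum_a\sigma(a\mid h,s)\,Q^h(s,a).\tag{3}$$

## One-Sided Form of PO-POSGs

By Lemma 1, payoffs depend only on the laws of the moves given the public history. We may therefore let each player *claim* a fresh state at every stage, provided that side payments enforce (1). A claim that is redrawn at every stage is harmless to reveal afterwards.

Player 1 bets on the difference between player 2's claim and the forecast implied by her previous move. Player 2 sets prices at which player 1 buys the state he claims and sells the state it leads to. She must commit to these prices before she sees his move. The forecast and the prices thus have to be stored for one stage.

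**Bets and prices.** For a finite index set $I$, let $\mathcal B(I)=\{0\}\cup\{|I|\,C\,e_j:j\in I\}\subset\mathbb R^I$. Every vector in $[0,C]^I$ is the mean of a distribution on $\mathcal B(I)$.

A *bet* is an element $u\in\mathcal B(S_2)$. A *price table* is an element $p\in\mathcal B((O\cup\{\star\})\times S_1)$, with rows $p^o$ and $p^\star$. Its entries are at most $DC$, where $D=(|O|+1)n_1$. Fix $s^\circ\in S_1$, and write $[v]=v-v(s^\circ)\mathbf 1$ for $v\in\mathbb R^{S_1}$.

**States.** A *register* is a pair $(y,\xi)\in\mathbb R^{S_2}\times\mathbb R^{S_1}$. The registers with $\sum_sy(s)=1$ and $\xi(s^\circ)=0$ form an affine space of dimension $d=n_1+n_2-2$. As coordinates on this space, take all but one of the $y(s)$, together with $\xi(s)/(DC)$ for $s\ne s^\circ$.

Let $W$ consist of the $d+1$ registers with coordinates $-\mathbf 1$ and $-\mathbf 1+2d\,e_j$, for $j=1,\dots,d$. Their convex hull contains $[-1,1]^d$. For $(y,\xi)$ in this hull, let $\iota(y,\xi)\in\Delta(W)$ be the unique distribution with mean $(y,\xi)$. The map $\iota$ is affine.

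**Definition 3.** The *one-sided form* $\hat G$ of a PO-POSG $G$ is the following one-sided POSG, with discount factor $\gamma$.

- The states are $W\cup\{\text{start}\}$.
- Player 1 chooses a move $x_1=(s_1,a_1)$ and a bet $u$. Player 2 chooses a move $x_2=(s_2,a_2)$ and a price table $p$.
- The observation is $o$ with probability $z_1^o(x_1)z_2^o(x_2)$. The next state is drawn from $\iota\big(T_2^o(x_2),[p^o]\big)$.
- In state $(y,\xi)$ the reward is
$$R(x_1,x_2)+\big(u\cdot y-u(s_2)\big)+\Big(\gamma\sum_oz_1^o(x_1)z_2^o(x_2)\,[p^o]\cdot T_1^o(x_1)-\xi(s_1)\Big).\tag{4}$$
- In the start state the reward is (4) with $y=b_1$ and $\xi=p^\star-(p^\star\!\cdot b_2)\mathbf 1$.

The players have $|X_1|(n_2+1)$ and $|X_2|(D+1)$ actions, respectively. The rewards are $O\big((n_1+n_2)^2|O|\,C\big)$ in absolute value. For rational data, $\hat G$ is computable in polynomial time.

### Value of the one-sided form

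Play may begin in the start state or in a state drawn from a belief on $W$. Let $h_t$, $(y_t,\xi_t)$ and $r_t$ denote the public history, register and reward at stage $t\ge1$.

We say that player 1 has *delayed information* if at stage $t$ he also knows all earlier states and the actions of player 2 up to stage $t-2$. The strategies in the next two lemmas depend only on $h_t$ and use fresh randomness at every stage.

**Lemma 2.** *Let $\pi$ be a plan of player 1 with marginals $\beta^h$, and let $\alpha^h$ be player 2's best-response values against it. Suppose that in $\hat G$, after $h$, player 1 draws $x_1$ from $\pi^h$ and draws $u$ with mean $\alpha^h$. Then against every strategy of player 2, the payoff is at least $\mathbb E[\alpha^\emptyset\!\cdot y_1-\beta^\emptyset\!\cdot\xi_1]$.*

*Proof.* Let $\Phi_t=\alpha^{h_t}\!\cdot y_t-\beta^{h_t}\!\cdot\xi_t$. Condition on the entire past, the current state and player 2's current action $(x_2,p)$. Write $h=h_t$ and $P_o=z_1^o(\pi^h)z_2^o(x_2)$. Equations (4) and (1) give
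$$\mathbb E\,r_t=\Phi_t+R(\pi^h,x_2)-\alpha^h(s_2)+\gamma\sum_oP_o\,[p^o]\cdot\beta^{ho}.$$
By the definition of $\iota$,
$$\mathbb E\,\Phi_{t+1}=\sum_oP_o\big(\alpha^{ho}\!\cdot T_2^o(x_2)-\beta^{ho}\!\cdot[p^o]\big).$$
The prices cancel, and
$$\mathbb E[r_t+\gamma\Phi_{t+1}]=\Phi_t+Q^h(x_2)-\alpha^h(s_2)\ge\Phi_t.$$
Multiply by $\gamma^{t-1}$, take expectations and sum over $t$. The claim follows because $\Phi_t$ is bounded. □

**Lemma 3.** *Let $\pi$ be a plan of player 2 with marginals $\beta^h$ and $\beta^\emptyset=\mathbb E\,y_1$. Let $\alpha^h\in[0,C]^{S_1}$ be arbitrary, and define $Q^h$ by (2). Suppose that in $\hat G$, after $h$, player 2 draws $x_2$ from $\pi^h$ and independently draws $p$ with $\mathbb E\,p^o=\alpha^{ho}$ and $\mathbb E\,p^\star=\alpha^\emptyset$. Then against every strategy of player 1, even with delayed information, the payoff equals*
$$\mathbb E\big[\alpha^\emptyset(s^{(1)})-\bar\xi(s^{(1)})\big]+\sum_{t\ge1}\gamma^{t-1}\,\mathbb E\big[Q^{h_t}(x^{(t)})-\alpha^{h_t}(s^{(t)})\big].\tag{5}$$
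*Here $\bar\xi=\mathbb E\,\xi_1$, and $x^{(t)}=(s^{(t)},a^{(t)})$ is player 1's move at stage $t$. From the start state, the first term equals $\alpha^\emptyset\!\cdot b_2$.*

*Proof.* Condition on player 1's delayed information and on his action at stage $t$.

Suppose first that $t\ge2$ and $h_t=go$. Player 2's previous action influenced the conditioning variables only through $o$. Her previous move therefore has conditional law proportional to $\pi^g(x)z_2^o(x)$, and her previous price table keeps its original law. By (1),
$$\mathbb E\,y_t=\beta^{h_t},\qquad\mathbb E\,\xi_t=[\alpha^{h_t}].$$
For $t=1$, these means are $\beta^\emptyset$ and $\bar\xi$.

Her current claim also has law $\beta^{h_t}$, so the bet term in (4) has mean zero. Put $c^h=\alpha^h(s^\circ)$, so that $[\alpha^h]=\alpha^h-c^h\mathbf 1$. Since $x_2$ and $p$ are independent, the other terms of (4) give
$$\mathbb E[r_t+\gamma c^{h_{t+1}}]=Q^{h_t}(x^{(t)})-(\mathbb E\,\xi_t)(s^{(t)}).$$
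For $t\ge2$, the right side is $c^{h_t}+Q^{h_t}(x^{(t)})-\alpha^{h_t}(s^{(t)})$. For $t=1$, it is $Q^\emptyset(x^{(1)})-\bar\xi(s^{(1)})$. In the discounted sum the terms $c^{h_t}$ cancel, which leaves (5).

In the start state, $\bar\xi=\alpha^\emptyset-(\alpha^\emptyset\!\cdot b_2)\mathbf 1$. This gives the last assertion. □

We also need to translate strategies back to $G$. Let $\tau$ be a strategy of player 1 in $\hat G$, without delayed information. Against any strategy of player 2 that uses only the public history, the probability of player 1's history factors as in Lemma 1. The law $\nu^h\in\Delta(X_1)$ of his move given $h$ therefore depends only on $\tau$. Define a strategy in $G$ by
$$\sigma_\tau(a\mid h,s)=\nu^h(s,a)\Big/\sum_{a'}\nu^h(s,a'),$$
with arbitrary choices where this is undefined. If $\tau$ is a finite-state controller, $\nu^h$ can be maintained by filtering over its nodes.

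**Theorem 1.** *Let $G$ be a PO-POSG, and let $\hat V$ be the value function of $\hat G$.*

*(a) The value of $\hat G$ in the start state is $V^*[b_1,b_2]$. This remains true if player 1 has delayed information.*

*(b) If $m\in\Delta(W)$ has mean $(y,\xi)$ with $y\in\Delta(S_2)$, then*
$$\hat V(m)=\max_{b\in\Delta(S_1)}\big(V^*[y,b]-\xi\cdot b\big).$$

*(c) If $\tau$ guarantees $v$ in $\hat G$ from the start state, then $\sigma_\tau$ guarantees $v$ in $G$.*

*Proof.* (a) Apply Lemma 2 to the plan of any strategy of player 1 in $G$. In the start state, $y_1=b_1$ and $b_2\cdot\xi_1=0$. He therefore secures $\alpha^\emptyset\!\cdot b_1$, which is exactly what the strategy guarantees in $G$.

Next apply Lemma 3 to the plan of any strategy of player 2, taking $\alpha^h$ to be player 1's best-response values. The series in (5) is nonpositive. She therefore pays at most $\alpha^\emptyset\!\cdot b_2$, which is her guarantee in $G$. Since $G$ has a value, (a) follows.

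(b) Lemma 2, applied to strategies with initial distribution $b$, gives $\hat V(m)\ge V^*[y,b]-\xi\cdot b$ for every $b$.

For the reverse inequality, consider the strategies of player 2 with initial distribution $y$. Let $\mathcal A\subseteq\mathbb R^{S_1}$ be the set of vectors that dominate the best-response vector $\alpha^\emptyset$ of some such strategy. This set is convex, because player 2 can randomize between strategies at the outset. Moreover, $V^*[y,b]=\inf_{\alpha\in\mathcal A}\alpha\cdot b$. Lemma 3 and the minimax theorem, with $\Delta(S_1)$ compact, give
$$\hat V(m)\le\inf_{\alpha\in\mathcal A}\max_b\,(\alpha-\xi)\cdot b=\max_b\big(V^*[y,b]-\xi\cdot b\big).$$

(c) Fix a strategy $\sigma_2$ in $G$. Apply Lemma 3 to its plan, now taking $\alpha^h$ to be the values of $\sigma_\tau$ against $\sigma_2$. Under $\tau$, the law of $a^{(t)}$ given $(h_t,s^{(t)})$ is $\sigma_\tau(\cdot\mid h_t,s^{(t)})$. By (3), every term of the series in (5) vanishes. Hence $v\le\alpha^\emptyset\!\cdot b_2$, and the right side is the payoff of $(\sigma_\tau,\sigma_2)$ in $G$. □

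The hidden state can in fact be replaced by a delay.

**Corollary 1.** *Every PO-POSG has the same value and discount factor as a repeated game of polynomial size with the following properties. There are no private states. After the first stage, a fixed reward function depends only on the actions and observations of the current and previous stages. All actions and observations become public at once, except that player 2's action is disclosed one stage late.*

*Proof.* In Definition 3, replace the random state by its mean $(T_2^o(x_2),[p^o])$, which is determined by the previous stage. Lemmas 2 and 3 use only this mean, so the proof of Theorem 1(a) applies unchanged. □

## Number of States

For a single pair of initial beliefs the value is just a number. A lower bound on states therefore needs a notion of representing the whole game. We allow any linear program with one constraint supplied by the one-sided value function.

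**Definition 4.** A one-sided POSG with state set $W'$ and value function $V'$ *represents* $G$ if there is a polytope $P\subset\mathbb R^{S_1}\times\Delta(S_2)\times\Delta(W')\times\mathbb R$ such that, for all $b_1,b_2$,
$$V^*[b_1,b_2]=\min\{\alpha\cdot b_2:(\alpha,b_1,m,v)\in P,\ v\ge V'(m)\}.\tag{6}$$

There is no limit on the size of $P$, or on the actions, observations and discount factor of the representing game. Since $P$ alone can express any polyhedral structure, we need a game whose value is curved in every direction.

**Lemma 4.** *For all $n_1,n_2\ge1$ and $\gamma\in(0,1)$, there is a PO-POSG with $|S_i|=n_i$ and $V^*[b_1,b_2]=\|b_1\|_2^2-\|b_2\|_2^2$.*

*Proof.* We first build a game with value $V(b)=\|b\|_2^2-1$ in which only player 2 has private states, $S=\{0,\dots,n-1\}$. For $n=1$, take zero rewards. For $n\ge2$, choose an integer $N$ with $2\gamma N^2\ge n$.

Player 2 chooses $k\in\{0,\dots,N\}^S$ and player 1 chooses $u\in\{0,2\}^S$. The reward in state $s$ is
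$$\|k/N\|_2^2-1+u(s)-u\cdot k/N.$$
Each observation $j\in S$ has probability $1/(2\gamma N^2)$, regardless of the moves, and leads to state $k_j\bmod2$. With the remaining probability, a further observation leads to state 0.

Fix a one-stage strategy of player 2, and let $t_j=\mathbb E\,k_j/N$. The function $V$ equals $-2\operatorname{Var}(k_j\bmod2)$ at the posterior after $j$, and equals 0 after the remaining observation. Maximizing the expression in $HV(b)$ over $u$ gives
$$\sum_j\Big(t_j^2+2\max\{b(j)-t_j,0\}+\frac{\operatorname{Var}(k_j)-\operatorname{Var}(k_j\bmod2)}{N^2}\Big)-1.$$

The first two terms of each summand add up to at least $b(j)^2$. The third is nonnegative, because parity is 1-Lipschitz on the integers and so cannot increase variance. Both bounds are attained when $k_j$ has mean $Nb(j)$ and is supported on two consecutive integers. The expression in $HV$ is linear in $\pi_1$ and convex in $\pi_2$, so the order of optimization is immaterial. Thus $HV=V$.

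Now play the game for $n=n_2$ side by side with the game for $n=n_1$, in which the players are exchanged and the rewards negated. The result is a PO-POSG. For the function $\|b_1\|_2^2-\|b_2\|_2^2$, the operator $H$ splits into the two problems just solved. This function is therefore its fixed point. □

**Theorem 2.** *Every PO-POSG is represented by a one-sided POSG with $n_1+n_2-1$ states. For all $n_1,n_2$ and $\gamma$, some PO-POSG cannot be represented with fewer.*

*Proof.* For the first claim, take $\hat G$ without its start state. Define $P$ by
$$\alpha\in[0,C]^{S_1},\qquad m=\iota(b_1,[\alpha]),\qquad v=\alpha(s^\circ).$$
By Theorem 1(b), the constraint $v\ge\hat V(m)$ says that $\alpha\cdot b\ge V^*[b_1,b]$ for all $b$. The best-response vectors against player 2's strategies satisfy it, and their values at $b_2$ approach $V^*[b_1,b_2]$. Compactness gives (6).

For the second claim, suppose that (6) holds for the game of Lemma 4. The function $V'$ is convex and continuous. Hence
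$$K=\{(\alpha,y,m,v)\in P:v\ge V'(m)\}$$
is compact and convex. Let $K_0$ be its projection to the coordinates $(\alpha,y)$. We bound the Hausdorff dimension of the set of extreme points of $K_0$ in two ways.

*It is at least $n_1+n_2-2$.* Fix $b_1$, and fix $b_2$ with full support. By (6), every $(\alpha,y)\in K_0$ satisfies
$$\alpha\cdot b_2-2b_1\cdot y\ \ge\ \|y-b_1\|_2^2-\|b_1\|_2^2-\|b_2\|_2^2,$$
and some point with $y=b_1$ attains equality. So at any minimizer of the left side, $y=b_1$ and $\alpha$ supports $V^*[b_1,\cdot]$ at the interior point $b_2$. This forces
$$\alpha=(\|b_1\|_2^2+\|b_2\|_2^2)\mathbf 1-2b_2.$$
The minimizer is unique, and is therefore an extreme point. One fixed affine map recovers $(b_1,b_2)$ from it, which proves the bound.

*It is at most $|W'|-1$.* Every extreme point of $K_0$ is the image of an extreme point $e$ of $K$. Let $F$ be the face of $P$ that contains $e$ in its relative interior. No nonzero direction parallel to $F$ leaves $(m,v)$ unchanged, since otherwise we could move $e$ both ways inside $K$. Hence $\dim F\le|W'|$.

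The point $e$ is thus an extreme point of the convex set $K\cap F$, whose dimension is at most $|W'|$. Unless this set is a singleton, $e$ lies on its relative boundary, which has Hausdorff dimension at most $|W'|-1$. There are finitely many faces, and projection does not increase dimension.

Together, the two bounds give $|W'|\ge n_1+n_2-1$. □

## Algorithm

Horák et al. (2023) prove the following for every discounted one-sided POSG and every $\epsilon>0$. Their heuristic search value iteration (HSVI) terminates with lower and upper bounds on the value that differ by at most $\epsilon$ at the initial belief. It also yields a strategy of player 1 that guarantees the lower bound. Theorem 1(a) and (c) now give the following.

**Corollary 2.** *One-sided HSVI applied to $\hat G$ terminates, approximates $V^*[b_1,b_2]$ within $\epsilon$, and yields an $\epsilon$-optimal strategy of player 1 in $G$. Exchanging the players and repeating the construction yields one for player 2.*

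Theorem 1(b) also identifies the data structures of the two algorithms. An $\alpha\beta$-vector of player 1 is a pair with $\alpha\cdot y\le V^*[y,\beta]$ for all $y$. It becomes the affine lower bound $\alpha\cdot y-\beta\cdot\xi$ on $\hat V$, on the beliefs covered by that theorem. An $\alpha\beta$-vector of player 2 is a pair with $\alpha\cdot b\ge V^*[\beta,b]$ for all $b$. When its entries lie in $[0,C]$, it becomes a point above the graph of $\hat V$, at belief $\iota(\beta,[\alpha])$ and height $\alpha(s^\circ)$. These are the usual $\alpha$-vectors and upper-bound points.

### Termination of the direct algorithm

The termination proof of Horák and Bošanský (2019) needs uniformly Lipschitz bounds. They observe that their convex hulls may lack this property. They omit the corrective envelope because of its cost, and report convergence in experiments. We show that the envelope cannot be omitted in general.

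When $n_2=1$, their Algorithm 1 without the envelope works as follows. Let $L=\min R/(1-\gamma)$ and $U=\max R/(1-\gamma)$.

- The lower bound is $\underline V(b)=\max\{\sum_j\lambda_j\alpha_j:\lambda\ge0,\ \sum_j\lambda_j\beta_j=b\}$, over stored pairs $(\alpha_j,\beta_j)\in\mathbb R\times\Delta(S_1)$. Initially there is one pair $(L,\delta_s)$ for each state $s$.
- The upper bound $\overline V$ is a minimum of stored linear functions. Initially it is the constant $U$.
- A trial descends along one path from the initial belief. At each step it takes a stage strategy of player 1 that is optimal for $H\overline V$, and follows one observation.
- The trial then updates beliefs on this path in reverse order, ending at the initial belief. An update at $b$ stores the pair $(H\underline V(b),b)$. It also stores a linear function that dominates $H\overline V$ and equals it at $b$.

Both bounds remain valid throughout. Trials continue while the gap at the initial belief exceeds $\epsilon$.

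**Theorem 3.** *For every $\gamma\in(0,1)$, there is a PO-POSG with $n_1=7$, $n_2=1$ and two actions per player on which this algorithm, in exact arithmetic, never terminates for $\epsilon<\gamma^2/4$. This holds however ties are broken and however observations and trial depths are chosen.*

*Proof.* Let $S_1=\{r\}\cup(\{M,A,B\}\times\{0,1\})$, with initial state $r$. Player 1 chooses $a\in\{0,1\}$. Player 2 chooses *go* or *stay*, and her choice is announced. The other observation is a fair coin with sides $A$ and $B$.

- In $r$, *go* gives reward $a-1$ and leads to $(M,a)$.
- In $r$, *stay* gives reward $-a-(1-\gamma)$ and leads back to $r$.
- From $(M,j)$, the state moves to $(A,j)$ or $(B,j)$ according to the coin. These four states are absorbing.

All rewards outside $r$ are zero. Thus $U=0$ and $L\le-2$, and $V^*=\overline V=0$ at every belief that excludes $r$. For $F\in\{M,A,B\}$, let $F(\theta)$ be the belief with mass $\theta$ on $(F,1)$ and mass $1-\theta$ on $(F,0)$.

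*The upper bound.* Write $\overline V(\delta_r)=-1+e$, so that initially $e=1$. If $\theta$ denotes the probability of $a=1$, then
$$H\overline V(\delta_r)=-1+\max_{\theta\in[0,1]}\min\{\theta,\ \gamma e-\theta\}=-1+\gamma e/2,$$
and the unique maximizer is $\theta=\gamma e/2$. The same equation shows that $V^*(\delta_r)=-1$.

No update can reduce $e$ below $\gamma e/2$, and the last update of each trial reduces it to exactly that. Hence the probability $\theta_k$ used in trial $k$ satisfies
$$0<\theta_{k+1}\le\theta_k/2.$$

*The lower bound.* The bounds do not change during a descent. So apart from $\delta_r$, trial $k$ can visit only $M(\theta_k)$ and one of $A(\theta_k)$ and $B(\theta_k)$. Suppose that it updates $M(\theta_k)$ and, by symmetry, does not visit $B(\theta_k)$.

A convex combination equal to $B(\theta_k)$ can use only initial pairs and pairs stored at $B(\theta_j)$ with $j<k$. Since $\theta_j\ge2\theta_k$, the latter have total weight at most $1/2$. All stored values are nonpositive, so $\underline V(B(\theta_k))\le L/2\le-1$. The value stored at $M(\theta_k)$ is therefore at most $-\gamma/2$. It follows that $\underline V(M(\theta))\le-\gamma/2$ for all $\theta$, at all times.

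In an update of $\underline V$ at $\delta_r$, the action *go* now yields at most $\theta-1-\gamma^2/2$. The action *stay* yields at most $-\theta-1$, because $\underline V(\delta_r)\le-1$. The minimum of the two is at most their average, which is $-1-\gamma^2/4$. Since $\overline V(\delta_r)\ge-1$, the gap never falls below $\gamma^2/4$. □

## Conclusions

With public observations and discounting, private information on both sides can be replaced exactly by private information on one side, lasting a single stage. The belief dimension $n_1+n_2-2$ is preserved, and it cannot be lowered in the sense of Definition 4. Algorithms for one-sided POSGs therefore apply to PO-POSGs, with an explicit polynomial overhead in actions and reward range.

Two questions remain. The rewards of $\hat G$ grow like $1/(1-\gamma)$, so we do not know whether the two classes also coincide for long-run average payoffs. The construction also does not preserve sparsity, and we have not tested how it performs in practice.
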